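# Game Implementation: Is It Cheaper in Bulk?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Game Implementation, a designer promises payments to the players of a game so that only desired strategies remain undominated. We ask whether the designer saves money by treating several simultaneous copies of the game as one bundle. For a single desired profile nothing is saved. For sets of profiles everything may be saved: we give a 6×8 game in which one copy has positive cost and two copies are free.

Our main result is that such savings cannot be computed. For two-player games with integer utilities, it is undecidable whether some bundle is free, even if we are promised that otherwise $t$ copies cost at least $t$ for every $t$. Hence no algorithm approximates the limiting cost per copy within any factor. We also show that the possible sets of free bundle sizes are exactly the sets closed under addition, and we characterize the rectangular targets that become free next to a suitable side game.

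## 1 Introduction

A designer of incentives often faces the same agents in many places at once. The validators of a blockchain vote on many disputes, and two regulated firms meet in many markets. Even if these interactions are independent, the designer may offer one contract that covers all of them.

We study this option in the model of Monderer and Tennenholtz (2004). We are given a game and, for each player, a set of desired strategies. We may promise nonnegative payments that depend on the strategy profile. The promises *implement* the target if all strategies left undominated are desired. Their *cost* is the largest total payment at a profile of undominated strategies. Chen et al. (2023) proved that deciding whether a target is *free*, that is, implementable at cost 0, is NP-hard for two players. They also characterized cost-0 implementation by a set-valued version of Nash equilibrium, the *promise-Nash equilibrium* (PNE).

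Now let the players play $t$ copies of the game simultaneously, with utilities added up, and require desired behavior in every copy. Let $\kappa_t$ be the optimal cost. Separate contracts give $\kappa_t\le t\kappa_1$. For a single desired profile this is an equality, because the optimal cost is the sum of the players' largest gains from deviating (Monderer and Tennenholtz 2004). A PNE of the bundle, however, may tie together what a player does in different copies. This leads to our question: how much does implementation cost in bulk?

**Contribution.** We first show that two copies can be free although one copy is not (Section 2.1). In fact, a set of positive integers is the set of free bundle sizes of some two-player instance if and only if it is closed under addition (Corollary 4.5).

Our main result is that no algorithm can distinguish two-player instances in which some bundle is free from those in which $\kappa_t\ge t$ for all $t$ (Theorem 4.1). Thus the cost per copy, $\lim \kappa_t/t$, cannot be approximated within any factor or any fixed additive error, regardless of running time. The utilities here are integers of unbounded size; we do not claim a constant gap for utilities in $[0,1]$. The gap relies on the undecidability of subgroup tests (Bowen, Chapman, Lubotzky, and Vidick 2024; Bowen, Chapman, and Vidick 2025). Undecidability without the gap needs only a classical theorem of Slobodskoi (1981).

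The main step is a rigidity theorem for a simple class of betting games (Theorem 3.1). Every cheap implementation of a bundle of such games comes, up to few errors, from permutations of the copies. The number of errors is bounded linearly in the cost, independently of the number of copies.

Finally, we allow bundling with an arbitrary side game in place of further copies. The question then has a simple answer for any number of players: a rectangular target can be made free exactly if it contains a prep set in the sense of Voorneveld (2004), with correlated beliefs (Theorem 5.1). All our results concern pure strategies, rational utilities, and the non-exact version of implementation.

**Further related work.** The complexity of implementing a single game was studied by Eidenbenz et al. (2011), Deng, Tang, and Zheng (2016), and Chen et al. (2023). PNEs coincide with the generalized saddle points of Shapley (1964) under very weak domination. Finding minimal ones is NP-hard, even in zero-sum games (Brandt, Brill, and Suksompong 2026). We are not aware of earlier work on bundles in this model.

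Linking independent problems is known to relax incentive constraints in repeated oligopoly (Bernheim and Whinston 1990), Bayesian mechanism design (Jackson and Sonnenschein 2007), and contract design (Saig, Talgam-Cohen, and Tolkowsky 2026). Those settings have future punishments or random outcomes to pool, whereas ours has one round and a worst-case cost. Our phenomena resemble superactivation (Smith and Yard 2008) and catalysis (Jonathan and Plenio 1999) in quantum information.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and use $\operatorname{dist}$ for Hamming distance. A *game* $G$ has $n\ge2$ players, finite nonempty strategy sets $X_i$, and utility functions $U_i\colon\mathcal X\to\mathbb Q$, where $\mathcal X=X_1\times\dots\times X_n$. The subscript $-i$ refers to all players except $i$. Strategy $x_i$ *dominates* $x_i'$ if it is at least as good against every $x_{-i}$ and strictly better against some. By finiteness and transitivity, each dominated strategy has an undominated dominator.

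A *payment promise* consists of functions $V_i\colon\mathcal X\to\mathbb R_{\ge0}$. Let $\mathcal X^\star$ be the set of profiles of strategies that are undominated under the utilities $U_i+V_i$. A *target* is a nonempty rectangle $\mathcal O=O_1\times\dots\times O_n\subseteq\mathcal X$. The promise *implements* $\mathcal O$ if $\mathcal X^\star\subseteq\mathcal O$, and its *cost* is $\max_{x\in\mathcal X^\star}\sum_iV_i(x)$. The target is *free* if some promise of cost 0 implements it.

**Bundles.** Let $G$ and $H$ have the same players. In the *bundle* $G\oplus H$, each player chooses one strategy in each game and receives the sum of the two utilities. We write $G^t$ for the bundle of $t$ copies of $G$. Let $\kappa_t$ be the infimum cost of implementing $\mathcal O^t$ in $G^t$. We call $t$ a *free size* if $\mathcal O^t$ is free in $G^t$.

> **Bulk Implementation**
> **Instance:** A game $G$ and a target $\mathcal O$.
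> **Question:** Is there a free size $t\ge1$?

**Observation 2.1.** *The free sizes are closed under addition, and $\kappa_{s+t}\le\kappa_s+\kappa_t$. Hence $\kappa_\infty:=\lim_t\kappa_t/t$ exists and equals $\inf_t\kappa_t/t$.*

*Proof.* Add a promise for $G^s$ to a promise for $G^t$. A pair of strategies is dominated as soon as one of its components is. So the sum implements $\mathcal O^{s+t}$, and its cost is at most the sum of the costs. The last statement is Fekete's lemma. ∎

**Promise-Nash equilibria.** Let $\delta\ge0$. A nonempty rectangle $\mathcal P=P_1\times\dots\times P_n$ is a *$\delta$-PNE* if for each player $i$ and each $x_i\in X_i$ there is $p_i\in P_i$ with
$$U_i(p_i,p_{-i})\ge U_i(x_i,p_{-i})-\delta\qquad\text{for all }p_{-i}\in \mathcal P_{-i}.$$
We then say that $p_i$ *covers* $x_i$. A *PNE* is a 0-PNE. We use the following form of the characterization by Chen et al. (2023).

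**Lemma 2.2.** *(i) If a promise of cost $\delta$ implements $\mathcal O$, then $\mathcal O$ contains a $\delta$-PNE. (ii) If $\mathcal O$ contains a PNE $\mathcal P$ with $P_i\ne X_i$ for all $i$, then $\mathcal O$ is free.*

*Proof.* For (i), take $\mathcal P=\mathcal X^\star$. After payments, each $x_i$ equals or is dominated by some $p_i\in P_i$. For $p_{-i}\in\mathcal P_{-i}$ we have $V_i(p_i,p_{-i})\le\delta$ and $V_i(x_i,p_{-i})\ge0$, so $p_i$ covers $x_i$.

For (ii), promise player $i$ an amount exceeding all utility differences at the profiles with $x_i\in P_i$ and $x_{-i}\notin\mathcal P_{-i}$, and nothing elsewhere. Such profiles exist, so each strategy outside $P_i$ is dominated by a strategy covering it. Thus $\mathcal X^\star\subseteq\mathcal P$, and nothing is paid on $\mathcal P$. ∎

**Betting games.** Let $I$ be a finite nonempty index set. A *market* is a pair $(L,R)$ of vectors in $(\mathbb Z\setminus\{0\})^I$, which we think of as the returns of left and right assets. A finite nonempty set $Y$ of markets defines the two-player *betting game* $B(Y)$. Player 1 chooses positions $c\in\{-1,0,1\}^I$ and $d\in\{0,1\}^I$, and player 2 chooses a market $(L,R)\in Y$. The utilities are
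$$U_1=\langle c,L\rangle+\langle d,R\rangle,\qquad U_2=-\langle c,\operatorname{sgn}L\rangle .$$
The target is always that player 1 takes a side on every left asset:
$$O_1=\{\pm1\}^I\times\{0,1\}^I,\qquad O_2=Y.$$
A bundle of betting games is again a betting game: $B(Y)^t=B(Y^t)$, with index set $I\times[t]$ and the corresponding target.

The target is free if player 1 can hedge each left asset with a right one.

**Lemma 2.3.** *Let $|Y|>2^{|I|}$ and let $\pi$ be a permutation of $I$. Suppose that for each $y\in\{\pm1\}^I$ some market in $Y$ satisfies $\operatorname{sgn}L=y$ and $R_{\pi(i)}=L_i$ for all $i$. Then the target of $B(Y)$ is free.*

*Proof.* Let $P_1=O_1$, and let $P_2$ contain one such market for each $y$. Every market is covered by the one in $P_2$ with the same $\operatorname{sgn}L$. Against $P_2$, player 1 receives $\sum_i(c_i+d_{\pi(i)})L_i$. Replace each pair $(c_i,d_{\pi(i)})=(0,0)$ by $(-1,1)$ and each pair $(0,1)$ by $(1,0)$. This preserves the utility and gives a strategy in $P_1$. Now apply Lemma 2.2(ii). ∎

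### 2.1 Example

Let $|I|=1$, and let $Y$ consist of the eight pairs $(L,R)$ with $\{|L|,|R|\}=\{1,2\}$. Then $B(Y)$ is a 6×8 game.

Two copies are free. Indeed, Lemma 2.3 applies to the permutation that swaps the copies and the markets $L=(y_1,2y_2)$, $R=(2y_2,y_1)$.

One copy costs at least 1. Otherwise, by Lemma 2.2(i) and integrality, the target contains a PNE $\mathcal P$. The unique best response to a market in $P_2$ has $c=\operatorname{sgn}L$ and must lie in $P_1$. Against it, player 2 strictly prefers the opposite sign. Hence both signs of $L$ occur in $P_2$.

Choose $(L,R)\in P_2$ with $|L|$ minimal. Put $d=1$ if $R>0$ and $d=0$ otherwise, and let $(c,d')\in P_1$ cover $(0,d)$. Then
$$cL'+(d'-d)R'\ge0\qquad\text{for all }(L',R')\in P_2.$$
Some market in $P_2$ has $cL'<0$, which forces $d'\ne d$ and $|L'|=1$. Thus $|L|=1$ and $|R|=2$. But then $cL+(d'-d)R\le1-2<0$, a contradiction.

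## 3 Cheap Implementation Forces a Hedge

In this section we prove a robust partial converse of Lemma 2.3. Call $Y$ *complete* if every $y\in\{\pm1\}^I$ occurs as $\operatorname{sgn}L$, and *balanced* if $\|L\|_1=\|R\|_1$ for all its markets. Both properties pass from $Y$ to $Y^t$.

**Theorem 3.1.** *Let $Y$ be complete and balanced, with entries of absolute value at most $K$. Suppose that a promise of cost $\delta$ implements the target of $B(Y)$. Then there is a permutation $\pi$ of $I$ such that, for each $y\in\{\pm1\}^I$, some market in $Y$ satisfies*
$$\operatorname{sgn}L_i=y_i\quad\text{and}\quad|R_{\pi(i)}|=|L_i|$$
*for all but at most $10^5K^3\delta$ indices $i$.*

It is essential that the bound does not depend on $|I|$. For this we need a stability statement for maps between power sets, of the kind studied by Farah (1998). We include a proof, which uses the linearity test and self-correction of Blum, Luby, and Rubinfeld (1993) with the analysis of Bellare et al. (1996).

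**Lemma 3.2.** *Let $h\colon2^I\to2^I$ satisfy $|I\setminus h(I)|\le\varepsilon$ and*
$$\|\mathbf 1_{h(S)}+\mathbf 1_{h(T)}-\mathbf 1_{h(S\cup T)}\|_1\le\varepsilon\qquad\text{for all disjoint }S,T\subseteq I.$$
*Then there is a map $\varphi\colon I\to I$ with $|h(S)\triangle\varphi^{-1}(S)|\le190\varepsilon$ for all $S\subseteq I$.*

*Proof.* For arbitrary $S,T$, put $D(S,T)=h(S)\triangle h(T)\triangle h(S\triangle T)$. Apply the hypothesis to the three pairs among $S\setminus T$, $S\cap T$, and $T\setminus S$, and add modulo 2. This gives $|D(S,T)|\le3\varepsilon$. Let $\rho_i$ be the probability that $i\in D(S,T)$ for independent uniform $S,T$. Then $\sum_i\rho_i\le3\varepsilon$.

Let $g_i(S)=-1$ if $i\in h(S)$ and $g_i(S)=1$ otherwise. Fourier expansion and Parseval's identity give
$$1-2\rho_i=\mathbb E\big[g_i(S)g_i(T)g_i(S\triangle T)\big]=\sum_{A\subseteq I}\hat g_i(A)^3\le\max_A\hat g_i(A).$$
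So there is $A_i\subseteq I$ such that $g_i(S)\ne(-1)^{|S\cap A_i|}$ for at most a $\rho_i$ fraction of the sets $S$. Define $h'(S)=\{i:|S\cap A_i|\text{ is odd}\}$ and $\Delta(S)=h(S)\triangle h'(S)$. Then $\mathbb E|\Delta(T)|\le3\varepsilon$ for uniform $T$. Since $h'$ preserves symmetric differences,
$$\Delta(S)=D(S,T)\triangle\Delta(T)\triangle\Delta(S\triangle T).$$
Averaging over $T$ shows that $|\Delta(S)|\le9\varepsilon$ for every $S$.

It remains to show that most $A_i$ are singletons. For disjoint $S,T$, the hypothesis gives $|h(S)\cap h(T)|\le\varepsilon$, and hence $|h'(S)\cap h'(T)|\le19\varepsilon$. Place each element of $I$ independently in $S$, in $T$, or in neither, each with probability $1/3$. If $|A_i|\ge2$, condition on all but two elements of $A_i$. At least one of the nine placements of these two makes both $|S\cap A_i|$ and $|T\cap A_i|$ odd. So $i\in h'(S)\cap h'(T)$ with probability at least $1/9$, and there are at most $171\varepsilon$ such indices. If $A_i=\emptyset$, then $i\notin h'(I)$, and there are at most $10\varepsilon$ such indices.

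Let $\varphi(i)$ be the element of $A_i$ if $|A_i|=1$, and arbitrary otherwise. The error is at most $(9+171+10)\varepsilon$. ∎

The idea for Theorem 3.1 is as follows. To give up the position $c=0$, player 1 must bet on all left assets. Player 2 can make nearly all of these bets lose, so by balance nearly all right positions must move to compensate. This expresses every sign combination of right assets by one of left assets. That correspondence is nearly additive, and so it nearly comes from a permutation.

*Proof of Theorem 3.1.* By Lemma 2.2(i), the target contains a $\delta$-PNE $\mathcal P$.

**Claim 3.3.** *For each $y\in\{\pm1\}^I$ there is $(L,R)\in P_2$ with $\operatorname{dist}(\operatorname{sgn}L,y)\le2\delta$.*

*Proof.* By completeness, some market has left sign vector $y$. Let $(L,R)\in P_2$ cover it, and let $(c,d)\in P_1$ cover the best response to $(L,R)$. Each index with $c_i\ne\operatorname{sgn}L_i$ loses at least 2 compared to the best response, so $\operatorname{dist}(c,\operatorname{sgn}L)\le\delta/2$. Against $(c,d)$, a market with left sign vector $y'$ gives player 2 utility $2\operatorname{dist}(c,y')-|I|$. The choice of $(L,R)$ therefore gives
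$$2\operatorname{dist}(c,y)\le2\operatorname{dist}(c,\operatorname{sgn}L)+\delta\le2\delta.$$
The claim follows from the triangle inequality. ∎

**Claim 3.4.** *There is a map $f\colon\{\pm1\}^I\to\{\pm1\}^I$ such that*
$$\langle f(e),L\rangle\ge\langle e,R\rangle-6K^2\delta\qquad\text{for all }e\text{ and all }(L,R)\in P_2.\tag{1}$$

*Proof.* Put $d=(\mathbf 1+e)/2$, and let $(f(e),d')\in P_1$ cover $(0,d)$. The vector $b=d-d'$ satisfies $b_i\in\{0,e_i\}$ and
$$\langle f(e),L\rangle\ge\langle b,R\rangle-\delta\qquad\text{for all }(L,R)\in P_2.\tag{2}$$
Claim 3.3 with $y=-f(e)$ gives a market in $P_2$ with $\langle f(e),L\rangle\le-\|L\|_1+4K\delta$. By (2) and balance, this market satisfies
$$\sum_i\big(b_iR_i+|R_i|\big)\le5K\delta.$$
All terms are nonnegative, and those with $b_i=0$ are at least 1. Thus $\|b-e\|_1\le5K\delta$. Replacing $b$ by $e$ in (2) yields (1). ∎

**Claim 3.5.** *If $e^1+\dots+e^k=0$ with $k\le4$, then $\|f(e^1)+\dots+f(e^k)\|_1\le40K^2\delta$.*

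*Proof.* Let $v=\sum_jf(e^j)$. Summing (1) gives $\langle v,L\rangle\ge-24K^2\delta$ on $P_2$. Apply Claim 3.3 to a vector $y$ with $y_iv_i\le0$ for all $i$. Where $\operatorname{sgn}L_i=y_i$, we have $v_iL_i\le-|v_i|$. At the at most $2\delta$ other indices, we have $v_iL_i\le-|v_i|+8K$. Hence $\|v\|_1\le24K^2\delta+16K\delta$. ∎

For $S\subseteq I$, let $e_S$ be $-1$ on $S$ and $1$ elsewhere. Put $\sigma=f(e_\emptyset)$ and $h(S)=\{i:f(e_S)_i\ne\sigma_i\}$. For disjoint $S,T$, the vectors $e_S$, $e_T$, $-e_{S\cup T}$, $-e_\emptyset$ sum to zero. Apply Claim 3.5 to them and to the pairs $\pm e_{S\cup T}$ and $\pm e_\emptyset$. We obtain
$$2\,\|\mathbf 1_{h(S)}+\mathbf 1_{h(T)}-\mathbf 1_{h(S\cup T)}\|_1=\|f(e_S)+f(e_T)-f(e_{S\cup T})-f(e_\emptyset)\|_1\le120K^2\delta.$$
Likewise, $2|I\setminus h(I)|=\|f(e_I)+f(e_\emptyset)\|_1\le40K^2\delta$. So Lemma 3.2 applies with $\varepsilon=60K^2\delta$. It gives a map $\varphi$ such that, for every $e$, we have $f(e)_i=\sigma_ie_{\varphi(i)}$ at all but at most $11400K^2\delta$ indices.

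Put $E=23000K^3\delta$. Substituting into (1) gives, for all $e$ and all $(L,R)\in P_2$,
$$\sum_{k\in I}e_k\Big(R_k-\sum_{i\in\varphi^{-1}(k)}\sigma_iL_i\Big)\le E.$$
Maximizing over $e$, we obtain
$$\sum_{k\in I}\Big|R_k-\sum_{i\in\varphi^{-1}(k)}\sigma_iL_i\Big|\le E\qquad\text{for all }(L,R)\in P_2.\tag{3}$$

Since $|R_k|\ge1$, at most $E$ indices lie outside the image of $\varphi$. Hence at most $2E$ indices share their image with another index. On the remaining indices $\varphi$ is injective, and we extend this restriction to a permutation $\pi$. By (3) and integrality, every market in $P_2$ satisfies $R_{\pi(i)}=\sigma_iL_i$ for all but at most $3E$ indices. Claim 3.3 finishes the proof, since $3E+2\delta\le10^5K^3\delta$. ∎

## 4 Bulk Implementation is Undecidable for Two Players

**Theorem 4.1.** *Given a Turing machine $M$, one can compute a two-player game with integer utilities and a target such that:*

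1. *if $M$ halts, then there is a free size, and so $\kappa_\infty=0$;*
2. *if $M$ does not halt, then $\kappa_t\ge t$ for all $t$, and so $\kappa_\infty\ge1$.*

This rules out approximating $\kappa_\infty$ within any factor. Scaling the utilities scales all optimal costs, so it also rules out any fixed additive error.

We reduce from a problem about permutations. Consider the free group on $a_1,\dots,a_r$, where $r\ge1$, and denote the empty word by $1$. A *test* $\mathcal T$ consists of a finite prefix-closed set $W\ni 1$ of reduced words and a family $\mathcal D$ of subsets of $W$. An *action of size $t$* assigns a permutation of $[t]$ to each generator, and words act from the left. A point $s\in[t]$ *passes* if
$$\{w\in W:ws=s\}\in\mathcal D.$$
Let $\operatorname{fail}_t(\mathcal T)$ be the minimum number of points that do not pass, taken over all actions of size $t$.

**Theorem 4.2** (Bowen, Chapman, Lubotzky, and Vidick 2024; Bowen, Chapman, and Vidick 2025). *Given a Turing machine $M$, one can compute a test $\mathcal T$ and a rational $\lambda>0$ such that $\operatorname{fail}_t(\mathcal T)=0$ for some $t$ if $M$ halts, and $\operatorname{fail}_t(\mathcal T)\ge\lambda t$ for all $t$ otherwise.*

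This is Theorem 7.3 of the first paper composed with Theorem 1.1 of the second. Their subgroup tests draw one of finitely many conditions on the stabilizer at random. We take the conjunction of these conditions and close the set of words under prefixes. This preserves actions in which all points pass and cannot decrease the probability of failure.

Our reduction is the following.

**Theorem 4.3.** *Given a test $\mathcal T$, one can compute a betting game and a rational $\gamma>0$ such that, for all $t\ge1$:*

1. *if $\operatorname{fail}_t(\mathcal T)=0$, then $t$ is a free size;*
2. *$\kappa_t\ge\gamma\cdot\operatorname{fail}_t(\mathcal T)$.*

Theorem 4.1 follows by applying Theorem 4.3 to the test from Theorem 4.2 and multiplying all utilities by $\lceil1/(\gamma\lambda)\rceil$.

*Proof of Theorem 4.3.* We may assume that some member of $\mathcal D$ contains $1$. Otherwise no point ever passes, and we use instead the test $W=\{1,a_1,a_1^2\}$, $\mathcal D=\{\{1,a_1\}\}$, which has the same property.

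Let $\ell=|W|$. A *tile* is a function $\tau=(u_\tau,\chi_\tau)\colon W\to\{\pm1\}\times[2\ell]$, assigning a bit and a color to each word, such that
$$Z(\tau):=\{w\in W:\chi_\tau(w)=\chi_\tau(1)\}\in\mathcal D\quad\text{and}\quad u_\tau(w)=u_\tau(1)\text{ for all }w\in Z(\tau).$$
By our assumption, there are tiles with either value of $u_\tau(1)$.

For $j\in[r]$, let $W_j=\{w\in W:wa_j\in W\}$, where the product is taken in the free group. Put $Q=(4\ell)^\ell$, and number the functions $W_j\to\{\pm1\}\times[2\ell]$ by distinct elements of $[Q]$. Let $\alpha_j(\tau)$ be the number of the function $w\mapsto\tau(wa_j)$, and let $\beta_j(\tau)$ be the number of $w\mapsto\tau(w)$.

The index set is $I=[2r]$. A market $(L,R)$ *represents* a tile $\tau$ if $\operatorname{sgn}L_1=u_\tau(1)$ and, for all $j\in[r]$,
$$\begin{aligned}|L_j|&=jQ+\alpha_j(\tau),&|R_j|&=jQ+\beta_j(\tau),\\|L_{r+j}|&=(r+j)Q+\beta_j(\tau),\qquad&|R_{r+j}|&=(r+j)Q+\alpha_j(\tau).\end{aligned}$$
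Let $Y$ be the set of all markets that represent a tile. Then $Y$ is complete and balanced, and its entries have absolute value at most $K=(2r+1)Q$. Since the signs of $R$ are unrestricted, $|Y|>2^{|I|}$. Our game is $B(Y)$, and we put $\gamma=(10^5K^3\ell^22^\ell)^{-1}$.

Intuitively, the copies of the game are the points of an action. The tile in copy $s$ reports the bit and the color of each point $ws$, and a hedge forces neighboring reports to agree. Different colors then certify that $ws\ne s$. Equal colors force equal bits, and this certifies that $ws=s$, because all bit assignments must occur. The indices $r+j$ serve only to make $Y$ balanced.

**Proof of (1).** Take an action of size $t$ in which all points pass. Join $s$ to $ws$ whenever $w\in W$ and $ws\neq s$. This graph has maximum degree less than $2\ell$, so it has a proper coloring $\chi\colon[t]\to[2\ell]$. Define a permutation of $I\times[t]$ by
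$$\pi(j,s)=(j,a_js),\qquad\pi(r+j,s)=(r+j,a_j^{-1}s)\qquad(j\in[r]).$$

Given $y\in\{\pm1\}^{I\times[t]}$, put $\tau_s(w)=(y_{(1,ws)},\chi(ws))$. Then $Z(\tau_s)=\{w\in W:ws=s\}$, so $\tau_s$ is a tile. For $w\in W_j$ we have $\tau_s(wa_j)=\tau_{a_js}(w)$. Therefore
$$\alpha_j(\tau_s)=\beta_j(\tau_{a_js})\quad\text{and}\quad\beta_j(\tau_s)=\alpha_j(\tau_{a_j^{-1}s}).$$
Give $L$ the signs $y$ and, in copy $s$, the absolute values prescribed by $\tau_s$. Define $R$ by $R_{\pi(i)}=L_i$. By the two identities, the market in copy $s$ represents $\tau_s$. So $(L,R)\in Y^t$, and Lemma 2.3 shows that $t$ is a free size.

**Proof of (2).** Suppose that a promise of cost $\delta$ implements the target of $B(Y^t)$. Let $\pi$ be the permutation of $I\times[t]$ given by Theorem 3.1, and put $E=10^5K^3\delta$. For each $j\in[r]$, choose a permutation $a_j$ of $[t]$ such that $a_js=s'$ whenever $\pi(j,s)=(j,s')$. This is possible because $\pi$ is injective. We bound the number of points that fail in this action.

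Fix $u\colon[t]\to\{\pm1\}$ and a sign vector $y$ with $y_{(1,s)}=u(s)$ for all $s$. Theorem 3.1 gives a market in $Y^t$ that satisfies its conclusion outside a set of at most $E$ *exceptional* indices. For each copy $s$, choose a tile $\tau_s$ that this market represents there.

Let $j\in[r]$ and let $(j,s)$ be non-exceptional. The absolute values of entries with first index $k$ lie in $(kQ,(k+1)Q]$, and these intervals are disjoint. Hence $\pi(j,s)=(j,a_js)$ and $\alpha_j(\tau_s)=\beta_j(\tau_{a_js})$. That is,
$$\tau_s(wa_j)=\tau_{a_js}(w)\qquad\text{for all }w\in W_j.\tag{4}$$
If $j=1$, we also have $u_{\tau_s}(1)=u(s)$.

Call $s$ *clean* if, for every $w\in W$, we have $\tau_s(w)=\tau_{ws}(1)$ and $u_{\tau_s}(w)=u(ws)$. We claim that at most $\ell^2E$ points are not clean. Let $w=w'b\in W$ have last letter $b$, so that $w'\in W$.

- If $b=a_j$, then $w'\in W_j$. Equation (4) gives $\tau_s(w)=\tau_{bs}(w')$ unless $(j,s)$ is exceptional.
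- If $b=a_j^{-1}$, then $w\in W_j$. Equation (4) at the point $bs$ gives the same equality unless $(j,bs)$ is exceptional.

Remove the letters of $w$ one by one, and finally use the index $(1,ws)$. Both conditions for $w$ hold unless one of $|w|+1\le\ell$ indices is exceptional. Each of these indices is an injective function of $s$. So each word rules out at most $\ell E$ points, which proves the claim.

Call $s$ *separated* if $u(ws)\ne u(s)$ for all $w\in W$ with $ws\ne s$. Suppose that $s$ is clean and separated. If $ws=s$, then $\tau_s(w)=\tau_s(1)$, so $w\in Z(\tau_s)$. Conversely, if $w\in Z(\tau_s)$, then $u(ws)=u(s)$ by the definition of a tile, so $ws=s$. Thus $\{w\in W:ws=s\}=Z(\tau_s)\in\mathcal D$, and $s$ passes.

Hence, for every $u$, at most $\ell^2E$ failing points are separated. The action does not depend on $u$, and for uniformly random $u$ each point is separated with probability at least $2^{-\ell}$. Taking expectations gives
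$$\operatorname{fail}_t(\mathcal T)\le2^\ell\ell^2E=\delta/\gamma.\qquad∎$$

The next two consequences of Theorem 4.3 do not use Theorem 4.2.

**Corollary 4.4.** *Bulk Implementation is undecidable for two players. On two-player yes-instances, the smallest free size is not bounded by any computable function of the input length.*

*Proof.* There is a finitely presented group for which it is undecidable whether a given word $w$ is nontrivial in some finite quotient (Slobodskoi 1981; see Bridson and Wilton 2015, Theorem 2.1). Consider the test that a point passes if it is fixed by all relators and is not fixed by $w$. An action in which all points pass yields such a quotient. Conversely, such a quotient acts on itself by left multiplication, and all points pass. By Theorem 4.3, the resulting game has a free size exactly if such a quotient exists.

Whether a given $t$ is a free size is a first-order statement about finitely many real payments, and hence decidable. A computable bound on the smallest free size would thus decide Bulk Implementation. ∎

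**Corollary 4.5.** *A set $S$ of positive integers is the set of free sizes of some two-player instance if and only if $S$ is closed under addition.*

*Proof.* Necessity is Observation 2.1. Conversely, every additively closed set of positive integers has a finite generating set $\Gamma$, which is empty if $S$ is. Take the test with one generator that a point passes exactly if the length of its cycle lies in $\Gamma$. This condition depends only on which of finitely many powers of the generator fix the point. We have $\operatorname{fail}_t=0$ exactly if $t$ is a sum of elements of $\Gamma$. Now apply Theorem 4.3. ∎

## 5 Characterization of Cost-0 Implementation with a Side Game

We now let the designer bundle $G$ with any game $H$ on the same players, without any requirement on the behavior in $H$. We call $H$ a *catalyst* for $\mathcal O$ if $\mathcal O\times\mathcal X^H$ is free in $G\oplus H$, where $\mathcal X^H$ is the set of all profiles of $H$.

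A nonempty rectangle $\mathcal P$ is a *prep set* if, for each player $i$ and each probability distribution on $\mathcal P_{-i}$, some best response to that distribution lies in $P_i$. This is the notion of Voorneveld (2004), except that we allow beliefs about different opponents to be correlated.

**Theorem 5.1.** *A target has a catalyst if and only if it contains a prep set.*

By the minimax theorem, prep sets are what we obtain from PNEs if mixed strategies may do the covering. So a catalyst gives pure strategies exactly the covering power of mixed ones. The exchange argument in the proof is familiar from the integral closure of monomial ideals.

*Proof.* Assume first that $H$ is a catalyst. By Lemma 2.2(i), $\mathcal O\times\mathcal X^H$ contains a PNE $\tilde{\mathcal P}$. Let $\mathcal P\subseteq\mathcal O$ be its projection to $G$. Every distribution $\mu$ on $\mathcal P_{-i}$ is the projection of a distribution $\tilde\mu$ on $\tilde{\mathcal P}_{-i}$. A strategy in $\tilde P_i$ that covers a best response to $\tilde\mu$ is itself a best response. Since utilities are additive, its component in $G$ is a best response to $\mu$. So $\mathcal P$ is a prep set.

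Now assume that $\mathcal P\subseteq\mathcal O$ is a prep set. By the minimax theorem, for each $x\in X_i$ some mixture of $P_i$ is at least as good as $x$ against every profile in $\mathcal P_{-i}$. As utilities are rational, we may take all these mixtures to have rational weights with a common denominator $k$. Thus there are multisets $S_i(x)$ of $k$ elements of $P_i$ with
$$\sum_{p\in S_i(x)}U_i(p,p_{-i})\ge k\,U_i(x,p_{-i})\qquad\text{for all }p_{-i}\in\mathcal P_{-i}.\tag{5}$$

Let $m=k\max_i|X_i|$. In the game $H$, player $i$ chooses an *announcement* $z_i\in X_i$, *side moves* $b_i^1,\dots,b_i^m\in X_i$, and a bit. The utility is $\sum_jU_i(b_i^j,z_{-i})$. In $G\oplus H$, let $\tilde P_i$ consist of the strategies whose move in $G$ lies in $P_i$, whose announcement equals that move, and whose bit is 0. The bit only ensures that $\tilde P_i$ is a proper subset.

Consider any strategy of player $i$ in the bundle, and let $A$ be the multiset consisting of its move in $G$ and its $m$ side moves. Against a profile in $\tilde{\mathcal P}_{-i}$ with moves $p_{-i}$ in $G$, this strategy earns $\sum_{x\in A}U_i(x,p_{-i})$. Some $x$ occurs at least $k$ times in $A$. Replace $k$ occurrences by $S_i(x)$. By (5), the sum does not decrease for any $p_{-i}\in\mathcal P_{-i}$.

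The new multiset contains an element of $P_i$. Use it as the move in $G$ and as the announcement, use the other elements as side moves, and choose bit 0. The resulting strategy lies in $\tilde P_i$ and covers the given one. Hence $\tilde{\mathcal P}$ is a PNE, and $H$ is a catalyst by Lemma 2.2(ii). ∎

In particular, a target can have a free size only if it contains a prep set. This condition can be checked by finitely many linear programs. By Corollary 4.4, no decidable condition is both necessary and sufficient for having a free size.
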